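# Elimination and Recruitment Make the Levin-Robbins-Leu Subset Selection Procedure Optimal Within a Constant Factor at Every Configuration of Bounded Log Odds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Levin-Robbins-Leu procedure with elimination and recruitment selects $b$ of $c$ binomial populations by means of a single lead parameter $r$. For success probabilities in $[\eta,1-\eta]$, we give a simple formula for its expected total sample size, correct for all $b$, $c$, and $r$ up to a factor depending only on $\eta$. We then prove an analogue of the Wald-Wolfowitz theorem. If another procedure is never more likely to misclassify any population, then, whatever its sampling rule, it cannot save more than such a factor at even one of these configurations. The same holds, with a factor depending also on $b$, for every procedure that obeys the lower bound formula for the probability of correct selection. As $r$ and $c/b$ tend to infinity with $\eta$ fixed, the procedure is asymptotically minimax for total sample size among procedures at least as accurate.

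## 1. INTRODUCTION

Levin and Robbins (1981) proposed finding the best of $c$ coins by tossing them a vector at a time and dropping any coin that falls $r$ heads behind the leader. Leu and Levin (2008) extended the rule to selection of the best $b$ coins, with trailing coins eliminated and leading coins recruited along the way. We call this the LRL procedure. Its theory has centered on a lower bound formula for the probability of correct selection, (2.1) below. Leu and Levin (1999) proved the formula for $b=1$. Levin and Leu (2013) reduced the general case to an algebraic inequality, and Levin and Leu (2020) derived that inequality from a positivity property of cumulative sums, which they verified for $c\le 6$.

The formula tells the designer of an experiment how large $r$ should be. It does not say how many observations will be needed, or whether another design could deliver the same accuracy with far fewer. Yet saving observations is the reason for eliminating and recruiting. For $c=2$ the procedure is a sequential probability ratio test, and the theorem of Wald and Wolfowitz (1948) settles the matter among paired designs. For larger $c$ we know only of simulations, special cases, and large-$r$ approximations at a fixed configuration.

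This article answers both questions when the success probabilities lie in an interval $[\eta,1-\eta]$. We prove the following.

(i) The expected total number of tosses is of order $\sum_i\min\{r^2,\ r/|p_i-p_*|\}$, where the cutoff $p_*$ solves one explicit equation. The constants depend only on $\eta$.

(ii) This order cannot be improved, at any such configuration, by a procedure that is everywhere at least as accurate coin by coin. For fixed $b$, it cannot be improved by any procedure obeying the lower bound formula. The competitor may allocate tosses adaptively and may be tailored to the configuration at which it is judged.

(iii) As $r$ and $c/b$ grow, LRL is asymptotically minimax, with constant one, among procedures at least as accurate. For $b=1$, as $r$ grows and each inferior coin's weight in the formula vanishes, LRL tosses the inferior coins at most $e+o(1)$ times as often as any procedure obeying the formula.

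None of these results assumes that LRL obeys the formula for general $b$.

The closest optimality results known to us summarize accuracy by a single error bound. For $b=1$, there are procedures that are optimal as that bound tends to zero with the configuration fixed (Jennison et al., 1982; Garivier and Kaufmann, 2016). For general $b$, Chen et al. (2017) constructed a two-sided elimination algorithm that is optimal within doubly logarithmic factors at every normal configuration, after averaging over labelings. See also Simchowitz et al. (2017) and, for $b=1$, Yao et al. (2026). These results do not apply to LRL, whose error guarantee varies with the configuration. From this literature we borrow the change-of-measure inequality of Kaufmann et al. (2016) and the practice of applying it to one altered coin at a time.

The difficulty is that the standard against which a coin is judged depends on which other coins have left. A large crowd of poor coins can drive out good coins by luck and leave mediocre ones to compete for a long time. We show that a crowd large enough to do this already costs as much as the delay it causes.

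## 2. DEFINITIONS AND NOTATION

Fix integers $1\le b<c$ and $r\ge1$. Coin $i$ has probability $p_i=1-q_i$ of heads and odds $w_i=p_i/q_i$, and $p=(p_1,\dots,p_c)$ is the *configuration*. All tosses are independent. Imagine each coin tossed forever, and let $X_i(t)$ be its tally of heads after $t$ tosses.

In round $t$ of the LRL procedure, each active coin is tossed once. Let $b_t$ be the number of places unfilled at the start of the round, and let $X_{[1]}(t)\ge X_{[2]}(t)\ge\cdots$ be the ordered tallies of the coins tossed in it. Such a coin $i$ is

$$\textit{eliminated}\ \text{ if } X_i(t)\le X_{[b_t]}(t)-r,\qquad \textit{recruited}\ \text{ if } X_i(t)\ge X_{[b_t+1]}(t)+r.$$

If $X_{[b_t]}(t)-X_{[b_t+1]}(t)\ge r$, every active coin leaves, and the $b$ coins recruited in all are selected. Otherwise the coins in positions $b_t$ and $b_t+1$ both stay. Thus a coin is never active alone, and coins that stay have tallies differing by less than $2r$. Let $T_i$ be the number of tosses of coin $i$, and put $N(p)=\sum_i ET_i$. Interchanging heads with tails and $b$ with $c-b$ interchanges elimination with recruitment. We call this *reflection*.

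A *competitor* $\mathcal P$ is any rule, possibly randomized, that chooses each toss in the light of the past, stops with probability one at every configuration, and selects $b$ coins. We write $n_i$ for its expected number of tosses of coin $i$ at $p$, and $N_{\mathcal P}(p)=\sum_i n_i$.

Coin $j$ is *superior* if fewer than $b$ other coins have $p_i\ge p_j$, and *inferior* if fewer than $c-b$ other coins have $p_i\le p_j$. We say that $\mathcal P$ is *as accurate as LRL* if, at every configuration in $(0,1)^c$, it omits each superior coin, and selects each inferior coin, with probability no greater than LRL does.

A procedure obeys the *lower bound formula* if, whenever the coins can be numbered so that $p_1\ge\dots\ge p_b>p_{b+1}\ge\dots\ge p_c$, its probability of correct selection satisfies

$$P[cs]\ \ge\ \frac{(w_1\cdots w_b)^r}{\sum_{i_1<\dots<i_b}(w_{i_1}\cdots w_{i_b})^r}.\tag{2.1}$$

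We shall need only the weaker requirement

$$P[cs]\ \ge\ 1-\sum_{i\le b<k}(w_k/w_i)^r.\tag{2.2}$$

To see that it is weaker, let $x$ be the sum in (2.2). Grouping subsets by their number $m$ of inferior coins shows that the reciprocal of the right side of (2.1) is at most $\sum_m x^m/(m!)^2\le e^x$.

LRL obeys (2.2) for all $b$ and $c$. At its first mistake some inferior coin $k$ leads some superior coin $i$ by $r$, and this ever happens to a given pair with probability $(w_k/w_i)^r$.

Define the *cutoff* $p_*=w_*/(1+w_*)$ and the *sample size formula* $H(p)$ by

$$\sum_{i=1}^c\frac{w_i^r}{w_i^r+w_*^r}=b,\qquad\qquad H(p)=\sum_{i=1}^c\min\Big\{r^2,\ \frac{r}{|p_i-p_*|}\Big\}.\tag{2.3}$$

The equation for $w_*$ is the usual normalization in rejective sampling (Hájek, 1964). The $i$th term of $H$ is the order of the time that $X_i(t)-p_*t$ takes to leave $(-r,r)$.

From now on $p\in[\eta,1-\eta]^c$, where $0<\eta<1/2$, and $\kappa=\eta(1-\eta)$. The letter $C$ denotes a positive constant that depends only on $\eta$ and may change from line to line. We write $x\asymp y$ if $y/C\le x\le Cy$. Put

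$$g_i=r\log(w_i/w_*),\qquad \pi_i=\frac1{1+e^{-g_i}},\qquad \ell_i=\min\{r,\ 1+|g_i|\},\qquad h=\sum_i\frac1{\ell_i},$$

so that $\sum_i\pi_i=b$. If $p'$ has odds $e^sw_i$, bounds on the derivative of the logistic function give

$$\frac{\kappa}{e}\min(1,|s|)\le|p'-p_i|\le\min(1,|s|/4),\qquad \kappa|g_i-g_j|\le r|p_i-p_j|\le\tfrac14|g_i-g_j|.\tag{2.4}$$

The first pair of inequalities shows that $H(p)\asymp r^2h$.

We use two standard tools. By the moment generating function bound of Hoeffding (1963), $\exp[8d\{\pm(X_i(t)-p_it)-dt\}]$ is a supermartingale. Hence, for $a,d,\tau>0$ and either sign,

$$\begin{aligned}P[\pm(X_i(t)-p_it)\ge a+dt\text{ for some }t]&\le e^{-8ad},\\ P[\pm(X_i(t)-p_it)\ge dt\text{ for some }t\ge\tau]&\le e^{-2d^2\tau}.\end{aligned}\tag{2.5}$$

Next, let $I(x,y)=x\log(x/y)+(1-x)\log\{(1-x)/(1-y)\}$. Lemma 1 of Kaufmann et al. (2016) states that $\sum_in_iI(p_i,p_i')\ge I(P_p[A],P_{p'}[A])$ for any competitor, any $p'\in(0,1)^c$, and any event $A$ determined when sampling stops. Consequently

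$$\sum_i n_iI(p_i,p_i')\ \ge\ P_p[A]\log\frac1{P_{p'}[A]}-\log2.\tag{2.6}$$

We recall that $2(x-y)^2\le I(x,y)\le(x-y)^2/\{y(1-y)\}$. If the odds of $y$ are $e^s$ times those of $x$, then

$$I(x,y)=\Lambda_x(s):=\log(1-x+xe^s)-xs\le\min(|s|,s^2/8).$$

Our first lemma, proved in the Appendix, says that a coin which misses its deadline adds only $O(r^2)$ tosses on average, provided the deadlines are $O(r^2)$.

**Lemma 2.1.** *For any positive integers $t_1,\dots,t_c$,*

$$\sum_jE(T_j-t_j)^+\le\big(Cr^2+\max_jt_j\big)\sum_jP[T_j>t_j].$$

We can therefore afford to know nothing about $O(h)$ of the coins. The *neighbors* of coin $j$ are the coins $i$ with $|g_i-g_j|\le1$, including $j$. Call $j$ *typical* if it has at least $\kappa h/(6\ell_j^2)$ neighbors.

**Lemma 2.2.** *At most $h/2$ coins are atypical. For $y\ge1$, at most $Ch/y$ atypical coins have $\ell_j\ge y$.*

*Proof.* Cut the line into cells $[k,k+1)$. By (2.4), at most $r/\kappa+2$ cells contain a $g_i$. If cell $k$ contains an atypical coin $j$, then all its coins are neighbors of $j$, and $\ell_j\ge\min\{r,\max(1,|k|)\}$. The cell therefore holds at most $(\kappa h/6)\{r^{-2}+\max(1,|k|)^{-2}\}$ coins. The sum over occupied cells is at most $(\kappa h/6)(1/\kappa+7)\le h/2$. If $\ell_j\ge y$, then $r\ge y$ and $|k|\ge y-2$, and the sum over such cells is at most $Ch/y$. Q.E.D.

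When a coin $j$ has been fixed, we write

$$\ell=\ell_j,\qquad Z_i(t)=X_i(t)-p_jt,\qquad D_i=\ell+|g_i-g_j|.$$

Since $D_i\ge\ell_i$, for every $\gamma>0$ we have

$$\sum_ie^{-\gamma D_i}\le h/\gamma.\tag{2.7}$$

This bounds the influence of every crowd by a multiple of $h$. A typical coin has a number of neighbors proportional to $h/\ell^2$ or more, so $h$ will cancel from our probability estimates.

**Lemma 2.3.** *Suppose that, through round $u$, fewer than $b$ of the paths $Z_i$ rise to $r/2$ and fewer than $c-b$ fall to $-r/2$. Then a coin eliminated in a round $t\le u$ has $Z_i(t)<-r/2$, and a coin recruited in such a round has $Z_i(t)>r/2$.*

*Proof.* Use induction on $t$. The $b-b_t$ coins recruited earlier have risen to $r/2$. So fewer than $b_t$ of the coins tossed in round $t$ have $Z_i(t)\ge r/2$, and $X_{[b_t]}(t)-p_jt<r/2$. This gives the claim for eliminated coins. Reflection gives it for recruited coins. Q.E.D.

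**Lemma 2.4.** *There is a constant $K\ge6$, depending only on $\eta$, with the following property. Let $j$ be typical, let $\tau=r^2/(K\ell)$, and let $U^\pm$ be the set of coins with $\pm Z_i(t)\ge r/4$ for some $t\le\tau$. Then*

$$P\big[\,|U^+|<b\ \text{ and }\ |U^-|<c-b\,\big]\ge1-e^{-6\ell}.\tag{2.8}$$

*Moreover, if $\ell<r$, fewer than $b$ coins have $p_i\ge p_j+K\ell/r$.*

*Proof.* If $\ell=r$, then $\tau<r/4$ and both sets are empty. Otherwise $\ell=1+|g_j|$. Let $F=\{i:g_i-g_j\ge K\ell/4\}$.

The neighbors of $j$ lie outside $F$, number at least $\kappa he^{-\ell}/6$, and have $\pi_i\ge e^{-\ell}/2$. For $i\in F$ we have $1-\pi_i\le e^{-g_i}$ and $g_i\ge D_i-2\ell\ge D_i/2+(K/8-2)\ell$. By (2.7), for large $K$,

$$b-|F|=\sum_{i\notin F}\pi_i-\sum_{i\in F}(1-\pi_i)\ \ge\ \frac{\kappa h}{12}e^{-2\ell}-2he^{-(K/8-2)\ell}\ \ge\ \frac{\kappa h}{24}e^{-2\ell}.$$

In particular $|F|<b$, which with (2.4) proves the last assertion.

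Now let $i\notin F$, so that $r(p_i-p_j)\le K\ell/16$. For $t\le\tau$ we have $r/4\ge r/8+K\ell t/(8r)$. Thus (2.5) gives

$$P[i\in U^+]\le\exp\{-K\ell/8-r(p_j-p_i)\}.$$

The quantity $K\ell/8+r(p_j-p_i)$ is at least $K\ell/16\ge K\ell/32+|g_i-g_j|/8$ if $g_i\ge g_j$, and at least $K\ell/8+\kappa|g_i-g_j|$ otherwise. In both cases it is at least $(K/32-1)\ell+\kappa D_i/2$. By (2.7) and Markov's inequality,

$$P[|U^+|\ge b]\le\frac{E|U^+\setminus F|}{b-|F|}\le\frac{48}{\kappa^2}e^{-(K/32-3)\ell}\le\tfrac12e^{-6\ell}$$

for large $K$. Reflection handles $U^-$. Q.E.D.

The last lemma reduces a deadline for $j$ to a count of independent events.

**Lemma 2.5.** *Let $j$ be typical, $0<\epsilon\le1/4$, and $0<x<q_j$. Put*

$$u=\Big\lceil\frac r{(1-2\epsilon)x}\Big\rceil,\qquad\tau_0=\min\Big\{\frac{r^2}{K\ell},\frac rx\Big\},\qquad\rho=e^{-2\epsilon^2x^2\tau_0}.$$

*Call coin $i$ fast if $Z_i(t)\ge-r/2$ for $t\le\tau_0$ and $Z_i(t)\ge(1-\epsilon)xt$ for $\tau_0<t\le u$. These events are independent, with probabilities $f(p_i)$ for a nondecreasing function $f$, and:*

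*(a) $P[T_j>u]\le e^{-6\ell}+\rho+P[\text{fewer than }b\text{ coins are fast}]$.*

*(b) If $x\le\Delta<q_j$, then $1-f(p_j+\Delta)\le e^{-4r\Delta}+e^{-2\epsilon^2\Delta^2\tau_0}\le2\rho$.*

*(c) If $\rho\le1/4$, then $f(p_i)\ge\frac14\exp\{-uI(p_j+x,p_i)/(1-2\rho)\}$ for every $i$.*

*Proof.* Being fast is an increasing event in the coin's own first $u$ tosses. This gives independence and monotonicity.

Except with probability $e^{-6\ell}+\rho$, the event in (2.8) occurs and $Z_j(t)\le\epsilon xt$ for all $t>\tau_0$. Suppose this happens, at least $b$ coins are fast, and $T_j>u$. No fast coin is eliminated through time $\tau_0$, by Lemma 2.3. None is eliminated in a later round $t\le u$, because $j$ survives with a smaller tally. So at least $b_u$ fast coins are tossed in round $u$. Each leads $j$ by at least $(1-2\epsilon)xu\ge r$, so $j$ is eliminated. This contradiction proves (a).

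Part (b) follows from (2.5), since $\Delta-(1-\epsilon)x\ge\epsilon\Delta$. For (c), apply (2.6) to $u$ tosses of a single coin, obtaining $uI(p_j+x,p_i)\ge(1-2\rho)\log\{1/f(p_i)\}-\log2$. Q.E.D.

## 3. MAIN RESULT

**Theorem 3.1.** *Let $0<\eta<1/2$. There are constants $C$, depending only on $\eta$, and $C_b$, depending only on $\eta$ and $b$, such that the following hold for all $1\le b<c$, all $r\ge1$, and all $p\in[\eta,1-\eta]^c$.*

*(a) The expected total sample size of LRL satisfies $H(p)/C\le N(p)\le C\,H(p)$.*

*(b) If $\mathcal P$ is as accurate as LRL, then $N_{\mathcal P}(p)\ge H(p)/C$.*

*(c) If $\mathcal P$ obeys the lower bound formula (2.1), or merely (2.2), then $N_{\mathcal P}(p)\ge H(p)/C_b$.*

*Proof.* The lower bound in (a) is the case $\mathcal P=\text{LRL}$ of (b). We prove the remaining assertions in turn.

*The upper bound in (a).* Put

$$\gamma=\frac{\kappa^2}{144K},\qquad Q=\frac{48}{\kappa\gamma},\qquad u_j=\lceil2Qr^2/\ell_j\rceil.$$

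We claim that every typical coin satisfies

$$P[T_j>u_j]\le Ce^{-\ell_j/C}.\tag{3.1}$$

By reflection assume $g_j\le0$, so that $g_j\le1-\ell$. By enlarging $C$, we may also assume that $\ell$ exceeds any given constant. Apply Lemma 2.5 with $\epsilon=1/4$ and $x=\ell/(Qr)<\eta$. Then $u=u_j\le3r/x$, $\tau_0=r^2/(K\ell)$, and $\rho=\exp\{-\ell/(8KQ^2)\}\le1/4$.

Let $G=\{i:g_i-g_j\ge\ell/2\}$. The number of places that the fast coins of $G$ fail to account for is at most

$$W=(b-|G|)^++\#\{i\in G:i\text{ is not fast}\}.$$

For $i\in G$ we have $p_i-p_j\ge\kappa D_i/(3r)\ge x$. Since $D_i\ge\ell$, Lemma 2.5(b) gives $1-f(p_i)\le2e^{-2\gamma D_i}$. For $i\notin G$ we have $g_i\le1-D_i/3$, whence $\pi_i\le3e^{-2\gamma D_i}$. Also $b-|G|\le\sum_{i\notin G}\pi_i$. By (2.7),

$$EW\le3\sum_ie^{-2\gamma D_i}\le3he^{-\gamma\ell}/\gamma.$$

Let $V$ be the number of fast neighbors of $j$. As $\ell>2$, no neighbor is in $G$, so $V$ and $W$ are independent. As $\ell\ge Q$, each neighbor has $|p_j+x-p_i|\le2x$. Lemma 2.5(c) then gives $f(p_i)\ge\frac14e^{-24rx/\kappa}=\frac14e^{-\gamma\ell/2}$, and typicality yields

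$$EV\ge\kappa he^{-\gamma\ell/2}/(24\ell^2).$$

For a sum of independent indicators,

$$E\frac1{V+1}=\int_0^1Ez^V\,dz\le\int_0^1e^{-(1-z)EV}dz\le\frac1{EV}.$$

If fewer than $b$ coins are fast, then $W\ge V+1$. This has probability at most $E\{W/(V+1)\}\le EW/EV\le C\ell^2e^{-\gamma\ell/2}$. Lemma 2.5(a) now proves (3.1).

By (3.1) and Lemma 2.2, $\sum_jP[T_j>u_j]\le Ch$. Lemma 2.1 gives $N(p)\le\sum_ju_j+Cr^2h\le Cr^2h$.

*Part (b).* The typical coins contribute at least $h/2$ to $h$, by Lemma 2.2. So it suffices to show that $n_j\ge r^2/(C\ell_j)$ for each typical $j$. By reflection, assume that $\mathcal P$ omits $j$ with probability at least $1/2$ at $p$.

First multiply $w_j$ by $e^s$, with $s$ large. Coin $j$ becomes superior. LRL eliminates it only if some coin leads it by $r$, which has probability at most $e^{-rs}\sum_i(w_i/w_j)^r$. By (2.6), $n_js\ge rs/2-O(1)$ as $s\to\infty$, so $n_j\ge r/2$. This suffices when $\ell>\eta r/(8K)$.

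Otherwise put $d=4K\ell/r\le\eta/2$ and change the probability of coin $j$ to $p_j+d$. By Lemma 2.4 it becomes superior. Keep the definitions of $Z_i$, $\tau$, and $U^\pm$ from the original configuration. Let $u=\lfloor\tau\rfloor$, so that $du\ge d\tau/2=2r$, and let $\sigma$ be the first time that $Z_j\ge r/2$. Consider the following events.

1. $|U^+\setminus\{j\}|<b$ and $|U^-\setminus\{j\}|<c-b$.
2. $Z_j(t)>-r/4$ for all $t$, and $Z_j(t)>r/4$ for all $t\ge\sigma$.
3. $Z_j(u)\ge5r/4$.

The first does not involve coin $j$, so by (2.8) it fails with probability at most $e^{-6\ell}$. By (2.5) and the strong Markov property, the second fails with probability at most $2e^{-2rd}$ and the third with probability at most $e^{-2(3r/4)^2/u}$. The total is at most $e^{-6\ell}+3e^{-K\ell}\le e^{-4\ell}$.

Suppose all three occur. By Lemma 2.3, every coin recruited before round $\sigma$ lies in $U^+\setminus\{j\}$. The same is true of a coin recruited in a round $t\in[\sigma,u]$ that $j$ survives, because its tally exceeds that of $j$. Hence, in any round $t\le u$ in which $j$ is tossed, fewer than $b_t$ of the other tossed coins have $Z_i(t)\ge r/4$. So $j$ cannot be eliminated in such a round, and if it is tossed in round $u$ it is recruited.

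Thus LRL, and therefore $\mathcal P$, omits $j$ with probability at most $e^{-4\ell}$ at the altered configuration. Since $I(p_j,p_j+d)\le2d^2/\kappa$, inequality (2.6) gives

$$2n_jd^2/\kappa\ge2\ell-\log2\ge\ell.$$

That is, $n_j\ge\kappa r^2/(32K^2\ell)$.

*Part (c).* Number the coins so that $p_1\ge\dots\ge p_c$. For $k>b$ put $\lambda_k=2-\log\pi_k$. We first show that

$$h\le\frac cr+3(b+1)\sum_{k>b}\frac1{\lambda_k}.\tag{3.2}$$

Let $\varphi(y)=1/(2-\log y)$ and $m_i=\min(\pi_i,1-\pi_i)$. Then $1/\ell_i\le1/r+3\varphi(m_i)$. On $(0,1]$, the function $\varphi$ increases and $\varphi(y)/y$ decreases. For $k>b$ we have $\varphi(m_k)\le\varphi(\pi_k)=1/\lambda_k$. For $i\le b$ we have $m_i\le\sum_{k>b}\pi_k$, so the two monotonicity properties give $\varphi(m_i)\le\sum_{k>b}\varphi(\pi_k)$. This proves (3.2).

Fix $k>b$, and put $\lambda=\lambda_k$, $G=\{k-b,\dots,k\}$, and $a=4\lambda+\log(4b^2)$. Every $i\in G$ has $g_i\ge-\lambda$. At most $2b$ coins have $g_i\ge0$, so for some $y\in\{a,2a,\dots,(2b+1)a\}$ the interval $[y-a,y)$ contains no $g_i$. Let $A=\{i:g_i\ge y\}$. Then $|A|<b$, since otherwise

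$$\pi_k\le\sum_{i\le b}(1-\pi_i)\le be^{-a}<\pi_k.$$

It follows that $G\setminus A$ has at least two subsets $M$ of size $b-|A|$. Choose one for which $\mathcal P$ selects $A\cup M$ with probability at most $1/2$ at $p$.

For each $i\in M$, multiply $w_i$ by $e^{(y-g_i)/r}$. This changes each log odds by at most $s=C_b\lambda/r$ and makes $A\cup M$ the correct selection. The coins with $g_i<0$ satisfy $\sum e^{g_i}\le2\sum\pi_i\le2b$. So at the new configuration the sum in (2.2) is at most

$$be^{-y}(2be^{y-a}+2b)\le4b^2e^{-a}=e^{-4\lambda}.$$

By (2.6), $\min(s,s^2/8)\sum_{i\in G}n_i\ge2\lambda-\log2\ge\lambda$. Therefore

$$\sum_{i\in G}n_i\ge(r+r^2/\lambda_k)/C_b.$$

Sum over $k>b$. Each coin is counted at most $b+1$ times, and $c\le(b+1)(c-b)$. With (3.2) we obtain $N_{\mathcal P}(p)\ge r^2h/C_b$. Q.E.D.

**Remark 3.1.** Part (b) survives a loss of accuracy. Suppose each misclassification probability of $\mathcal P$ is at most $A\delta^\beta$, where $\delta$ is that of LRL and $A,\beta>0$ are fixed. Then (b) holds with a constant depending on $\eta$, $A$, and $\beta$. Indeed, the first alteration gives $n_j\ge\beta r/2$, and enlarging $K$ replaces the 6 in (2.8) by any number we please.

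**Remark 3.2.** The upper bound in (a) needs both adaptive features. Take $b-1$ coins with probability $3/4$, two with $1/2$, and the rest with $1/4$, and let $r\to\infty$. Then $H\sim2r^2$. With probability bounded away from zero, no coin ever leads a strictly better one by $r$, and the two middle coins stay less than $r$ apart for $r^2$ rounds. Without recruitment, at least $(b+1)r^2$ tosses are then made. The case without elimination follows by reflection.

## 4. FURTHER RESULTS ON THE SIZE OF THE CONSTANT

The constants produced by Section 3 are large. The same lemmas give small explicit constants in two limits. For $p_0\in[\eta,1-\eta]$ and $L>0$, define

$$\psi(p_0,L)=\sup_{s>0}\frac{rs-L}{\Lambda_{p_0}(s)}.$$

When $L=o(r)$, this is asymptotic to $r^2/\{2p_0(1-p_0)L\}$. We need three facts about $\psi=\psi(p_0,L)$.

(i) $\psi\ge r/(1-p_0)$, and $\psi\asymp r+r^2/L$.

(ii) $\psi\le\psi(p_0,\alpha L)\le\alpha^{-C}\psi$ for $0<\alpha\le1$.

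(iii) $\psi\,I(p_0+r/\psi,\ p_0)\le L$.

The first inequality in (i) comes from letting $s\to\infty$. By (2.4), $\Lambda'_{p_0}(s)\asymp\min(1,s)$. So $\Lambda_{p_0}(s)\asymp\min(s,s^2)$ and $s\Lambda'_{p_0}(s)\le C\Lambda_{p_0}(s)$. The former gives the rest of (i). The latter gives $\Lambda_{p_0}(\alpha s)\ge\alpha^C\Lambda_{p_0}(s)$, and hence (ii). Fact (iii) follows from $I(p_0+x,p_0)=\sup_{s>0}\{sx-\Lambda_{p_0}(s)\}$.

The next lemma is proved in the Appendix by symmetrization over labelings, in the manner of Leu and Levin (1999).

**Lemma 4.1.** *If one coin has odds $\theta w$, with $\theta>1$, and all the others have odds $w$, then LRL omits that coin with probability at most $(c-b)/(b\theta^r+c-b)$.*

**Theorem 4.1.** *Fix $\eta$, let $r\to\infty$ and $c/b\to\infty$ in any manner, and put $L=\log(c/b)$. Uniformly in $p\in[\eta,1-\eta]^c$,*

$$N(p)\le(1+o(1))\sum_j\psi(p_j,L).\tag{4.1}$$

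*If $\mathcal P$ is as accurate as LRL, or if $b=1$ and $\mathcal P$ obeys (2.2), then uniformly in $p_0\in[\eta,1-\eta]$,*

$$N_{\mathcal P}(p_0,\dots,p_0)\ge(1-o(1))\,c\,\psi(p_0,L).\tag{4.2}$$

*Thus, in either class, LRL is asymptotically optimal at equal probabilities and asymptotically minimax over $[\eta,1-\eta]^c$.*

*Proof.* Put $\lambda=\min(r,L)$, so that $\psi(p_j,L)\asymp r^2/\lambda$, and number the coins in decreasing order. If $j\ge c/L^2$, then $\pi_j\le b/j\le L^2e^{-L}$, so eventually $\ell_j\ge\lambda/2$. Hence $h\le3c/\lambda$. By Lemma 2.2, only $o(c/\lambda)$ coins are atypical or have $j<c/L^2$. Give those coins the deadline 1.

Fix $\epsilon\le1/8$. By Lemma 2.1, it suffices to give each remaining coin a deadline of at most $(1+C\epsilon)\psi(p_j,L)$ that it misses with probability $o(1/\lambda)$, uniformly. If $\ell_j/\lambda$ exceeds a large enough constant, (3.1) does this.

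Otherwise put $\psi'=\psi(p_j,(1-4\epsilon)L)$ and apply Lemma 2.5 with $x=(1-\epsilon)r/\psi'$. By (ii), the deadline $u$ is eventually small enough. By (i), $x<q_j$ and $rx\asymp\lambda$, so $\rho\le e^{-\epsilon^2\lambda/C}$. By (iii) and convexity of $I$, eventually

$$\frac{uI(p_j+x,p_j)}{1-2\rho}\le(1+o(1))\frac{1-4\epsilon}{1-2\epsilon}L\le(1-\epsilon)L.$$

Each of the coins $1,\dots,j$ is therefore fast with probability at least $\frac14e^{-(1-\epsilon)L}$. The expected number of fast coins is at least $be^{\epsilon L}/(4L^2)$. By Chebyshev's inequality, fewer than $b$ are fast with probability at most $16L^2e^{-\epsilon L}$. Lemma 2.5(a) completes the proof of (4.1).

For (4.2), let $a_j$ be the probability that $\mathcal P$ selects $j$. Since $\sum a_j=b$, all but $o(c)$ coins have $a_j\le(b/c)^{1/2}$. Multiply the odds of such a coin by $e^s$. By Lemma 4.1, or by (2.2) when $b=1$, it is then omitted with probability at most $e^{L-rs}$. Once $a_j\le1/4$, inequality (2.6) gives

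$$n_j\Lambda_{p_0}(s)\ge(1-a_j)(rs-L-1).$$

Thus $n_j\ge(1-a_j)\psi(p_0,L+1)$, and (ii) finishes the proof. Q.E.D.

For the original Levin-Robbins problem we can treat unequal probabilities as well. Let $b=1$ and $p_1\ge\dots\ge p_c$, and put

$$\bar w=(w_1^r+\dots+w_c^r)^{1/r},\qquad\bar p=\frac{\bar w}{1+\bar w},\qquad L_j=r\log(\bar w/w_j).$$

Thus $e^{-L_j}$ is the share of coin $j$ in the denominator of (2.1).

**Theorem 4.2.** *Let $b=1$ and fix $\eta$. Let $c$, $r$, and $p\in[\eta,1-\eta]^c$ vary so that $r\to\infty$ and $L_2\to\infty$. If $\mathcal P$ obeys (2.2), then*

$$\sum_{j\ge2}ET_j\ \le\ (1+o(1))\sum_{j\ge2}\frac r{\bar p-p_j}\ \le\ (e+o(1))\sum_{j\ge2}n_j.\tag{4.3}$$

*If in addition $L_c\sim\log c$, then $N(p)\le(1+o(1))N_{\mathcal P}(p)$.*

*Proof.* We begin with the competitor. Fix $\alpha\le1/4$, and consider a coin $j\ge2$ with selection probability $a_j\le\alpha$. Multiplying its odds by $e^s$, with $rs>L_j$, makes it the best coin. By (2.2) it is then omitted with probability at most $e^{L_j-rs}$. As before, $n_j\ge(1-\alpha)\psi(p_j,L_j+1)$.

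At most $1/\alpha$ coins $j\ge2$ have $a_j>\alpha$. If there is one, then (2.2) forces $\sum_{j\ge2}(w_j/w_1)^r>\alpha$, so $\sum_{j\ge2}e^{-L_j}\ge\alpha/2$. As $e^L(r+r^2/L)$ increases for $L\ge1$, in that case

$$\sum_{j\ge2}(r+r^2/L_j)\ge\tfrac12\alpha e^{L_2}(r+r^2/L_2).$$

By (i), the exceptional coins are negligible. Using (ii) and letting $\alpha\to0$, we obtain

$$\sum_{j\ge2}n_j\ge(1-o(1))\sum_{j\ge2}\psi(p_j,L_j).\tag{4.4}$$

Since $L_j\le L_c$, the final assertion follows from (4.4), (ii), and (4.1).

Next put $d=r/\psi(p_j,L_j)$. The derivative of $I(y,p_j)$ in $y$ is $\operatorname{logit}y-\operatorname{logit}p_j$, so (iii) gives

$$\operatorname{logit}\bar p\ \ge\ \int_0^1\operatorname{logit}(p_j+vd)\,dv\ \ge\ \operatorname{logit}(p_j+d/e).$$

The second step is Jensen's inequality: the integrand is convex in $\log v$, whose mean is $-1$. Thus $r/(\bar p-p_j)\le e\,\psi(p_j,L_j)$, and (4.4) gives the second inequality in (4.3).

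For the first, write $d_j=\bar p-p_j$. From $\sum\pi_i=1$ we get $g_1+g_2\le0$ and $1\le\sum e^{g_i}\le1+e^{g_1}$. So for $j\ge2$ we have $g_j\le0$ and $|g_j|\le L_j\le2|g_j|+\log2$. By (2.4), $\ell_j\asymp rd_j$, and these tend to infinity uniformly. By (3.2), $r^2h\le C\sum_{j\ge2}r/d_j$. By Lemma 2.2, only $o(h)$ of the coins $j\ge2$ are atypical.

Fix $\epsilon\le\kappa/4$. For typical $j\ge2$, apply Lemma 2.5 with $x=(1-\epsilon)d_j$. Eventually $u\le(1+C\epsilon)r/d_j$ and $\rho\le e^{-\epsilon^2\ell/C}$. Let $p'=p_j+x$ have odds $w'$. If $p_1\ge p'$, coin 1 is fast except with probability $2\rho$.

Suppose instead that $p_1<p'$. Each coin with $g_i\ge g_j-1$ has $0<p'-p_i\le(1+o(1))x$, and

$$(p'-p_i)\log(w'/w_i)=I(p',p_i)+I(p_i,p')\ge(1+2\kappa)I(p',p_i).$$

As $(1-2\epsilon)(1+2\kappa)>1$, Lemma 2.5(c) eventually gives $f(p_i)\ge\frac14(w_i/w')^r$ for these coins.

These coins carry a share of at least $1/(C\ell^3)$ of $\bar w^r$. Indeed, the neighbors of $j$ alone contribute at least $w_j^r\kappa h/(6e\ell^2)$. The coins with $g_i<g_j-1$ contribute at most $w_j^r\ell h$, because $e^{-|g_i-g_j|}\le\ell/\ell_i$. The expected number of fast coins is therefore at least

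$$\frac{(\bar w/w')^r}{C\ell^3}\ge\frac{e^{4\epsilon rd_j}}{C\ell^3},$$

and the probability that none is fast is at most the reciprocal of this.

In both cases $P[T_j>u]=o(1/\ell_j)$ uniformly. Give the atypical coins $j\ge2$ the deadline 1, and give coin 1 the largest of the other deadlines. Coin 1 can be late only if another coin is, so the expected number of late coins is $o(h)$. Apply Lemma 2.1 and let $\epsilon\to0$. Q.E.D.

**Example 4.1.** Let $b=1$, and design the experiment for the configuration $(\theta w,w,\dots,w)$ by taking the least $r$ for which the right side of (2.1) reaches $P^*$. Let $c\to\infty$ with $\theta>1$, $w$, and $P^*\in(0,1)$ fixed. Then $r\to\infty$ and $L_2=L_c=\log c+O(1)$. By Theorem 4.2, at the design configuration no procedure obeying the lower bound formula saves a fixed fraction of the observations.

The comparison depends on requiring accuracy at all configurations. If only the single requirement $(\theta,P^*)$ is imposed, with bounded log odds, median elimination (Even-Dar et al., 2006) meets it with $O(c)$ tosses, whereas LRL uses order $c\log c$. We have not determined whether the dependence on $\eta$ can be removed from the comparison with equally accurate procedures, or whether the constant $e$ in (4.3) is best possible.

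## APPENDIX: Proofs of Lemmas 2.1 and 4.1

*Proof of Lemma 2.1.* Let $S$ be the tally of the better of two coins minus that of the worse. While $|S|<2r$, the quantity $(S+2r)^2$ grows on average by at least $2\kappa$ per round, and it is at most $16r^2$ on exit. So, from any state, the expected time to reach $|S|=2r$ is at most $8r^2/\kappa$. Put $n=\lceil64r^2/\kappa\rceil$. Given the past, two active coins both survive $n$ more rounds with probability at most $1/8$.

Hence, if $R$ of $m$ given active coins survive $n$ more rounds, then conditionally on the past,

$$E(R-1)^+\le\{ER(R-1)\}^{1/2}\le\{m(m-1)/8\}^{1/2}\le\tfrac12(m-1)^+.\tag{A.1}$$

Call $j$ late if $T_j>t_j$, and let $\nu$ be the expected number of late coins. Put $m(t)=\#\{j:t_j\le t<T_j\}$, so that $\sum_j(T_j-t_j)^+=\sum_{t\ge0}m(t)$. Let $\nu_k$ be the expected number of late coins with $kn<t_j\le(k+1)n$, and let $y_k=E(m(kn)-1)^+$.

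We have $y_0=0$, and (A.1) gives $y_{k+1}\le y_k/2+\nu_k$. Thus $\sum y_k\le2\nu$. For $kn\le t<(k+1)n$ we have $E(m(t)-1)^+\le y_k+\nu_k$, so

$$\sum_tE(m(t)-1)^+\le3n\nu.$$

Finally, $m(t)\le2(m(t)-1)^+$ unless $m(t)=1$. That can happen only if some coin is late and $t<\max_jt_j$, because a coin is never active alone. Therefore $\sum_tEm(t)\le(6n+\max_jt_j)\nu$. Q.E.D.

*Proof of Lemma 4.1.* Give the special coin a uniformly random label, which does not affect the probability in question. List the $c$ departures in order. Within a round, list the eliminations first, in increasing order of tally, and then the recruitments, in decreasing order.

Suppose that, just before a departure, $m$ coins remain to be recruited and $k$ to be eliminated. Condition on the tosses so far and on the special coin being among these $m+k$. They have been tossed equally often, so each is special with probability proportional to $\theta^{X_i}$. Let $z$ be this probability for the departing coin, and put $\chi(m,k)=k/(m\theta^r+k)$, with $\chi(0,0)=0$.

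A coin being eliminated has the lowest tally and trails $m$ coins by at least $r$. So $z\le1/(m\theta^r+k)$, and

$$z+(1-z)\chi(m,k-1)\le\chi(m,k).$$

A coin being recruited has the highest tally and leads $k$ coins by at least $r$. So $z\ge\theta^r/(m\theta^r+k)$, and

$$(1-z)\chi(m-1,k)\le\chi(m,k).$$

Consider the process, indexed by departures, that equals $\chi(m,k)$ while the special coin remains, 1 after it is eliminated, and 0 after it is recruited. We have shown that it is a supermartingale. Its final expectation is the probability of omission, and its initial value is $\chi(b,c-b)$. Q.E.D.
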